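\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=black,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{mainthm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}[lem]{Proposition}
\newtheorem{coro}[lem]{Corollary}
\newtheorem{defn}[lem]{Definition}
\newtheorem{assumption}[lem]{Assumption}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{On Network Width and the Morse Saddle Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}
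\maketitle

\begin{abstract}
In its continuous-time formulation, stochastic gradient descent (SGD) with a small learning rate $s$ needs time of order $\e^{2H_f/s}$ to equilibrate, where $H_f$ is the Morse saddle barrier of the objective. Shi, Su and Jordan asked how a neural network should be designed so that this barrier is small. We determine its worst-case order for two-layer ReLU networks of width $m$ with weight decay and a smooth convex risk. There are two scales. The full barrier has order $1/m$, whereas the barrier that must be crossed to come within $O(1/m)$ of the optimum has order $1/m^2$. In a fixed input dimension $d$, both orders are multiplied by $m^{-3/(d-1)}$. We then turn the smaller barrier into a nonasymptotic lower bound on the Witten-Laplacian. It follows that, for every data distribution, noisy gradient descent on a network of width $O(1/\epsilon)$ reaches an $\epsilon$-optimal point in $(d/\epsilon)^{O(d)}$ iterations. The general guarantees for mean-field Langevin training are instead exponential in $1/\epsilon$. We also show that an exponent proportional to $d$ is necessary.
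\end{abstract}

\section{Introduction}

Neural networks are trained by noisy gradient methods on objectives with many local minima, and wider networks tend to be easier to train. A convenient model of the noise is the iteration
\begin{equation}\label{eq:sgd}
\theta^{k+1}=\theta^k-s\nabla f(\theta^k)-s\xi_k,
\end{equation}
where $s$ is the learning rate and the $\xi_k$ are independent standard Gaussian vectors. Shi, Su and Jordan~\cite{SSJ} studied it through the learning-rate-dependent stochastic differential equation (lr-dependent SDE)
\begin{equation}\label{eq:sde}
\dd X_s=-\nabla f(X_s)\,\dd t+\sqrt s\,\dd W .
\end{equation}
For a Morse function with several local minima, they showed that the risk approaches its stationary value at a rate $\lambda_s\asymp \e^{-2H_f/s}$ as $s\to0$. The constant $H_f$, which they call the \emph{Morse saddle barrier}, is the depth of the deepest trap. Since a small stationary error requires a small $s$, this predicts a training time that is exponential in the inverse accuracy.

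Their paper ends by asking which architectures and losses make $H_f$ small. A useful answer has to meet two demands. First, each additional neuron injects more noise, so a network of width $m$ calls for $s\lesssim\epsilon/m$ at accuracy $\epsilon$. A barrier of order $1/m$ would therefore leave the factor $\e^{c/\epsilon}$ in place. Second, the asymptotic formula for $\lambda_s$ holds for a fixed objective, and it hides constants that depend on the number of parameters. One needs a rate that is valid when $m$ and $1/s$ grow together.

\subsection{Overview of contributions}

We give such an answer for networks that are sums of $m$ homogeneous units and are trained with weight decay. The main example is the two-layer ReLU network with $d$ inputs.

\begin{enumerate}
\item \textbf{The order of the barrier.} Let $H_f(\epsilon)$ be the height that may have to be climbed to reach an $\epsilon$-optimal point. With the weight decay fixed, and for $\epsilon$ between a multiple of $1/m$ and a small constant, the worst-case orders for ReLU networks are as follows.
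\[
\begin{array}{l|cc}
 & H_f & H_f(\epsilon)\\ \hline
\text{arbitrary } d & m^{-1} & m^{-2}\\
\text{fixed } d\ge2 & m^{-1-3/(d-1)} & m^{-2-3/(d-1)}
\end{array}
\]
The upper bounds hold on the whole parameter space and do not involve the sample size. They show that deep traps occur only at nearly optimal values of the objective.

\item \textbf{Convergence in polynomial time.} The smaller barrier is the one that governs optimization. With $p$ parameters per neuron, the excess risk of \eqref{eq:sde} decays to a level of order $1/m+msp\log(1/(ms))$ at a linear rate of at least
\[
(c\,ms)^{8p}\,\e^{-C/(m^2s)}.
\]
The total number of parameters does not enter the exponent. Width $O(1/\epsilon)$ thus gives accuracy $\epsilon$ in time $(p/\epsilon)^{O(p)}$. We transfer this bound to discrete time and show that the exponent must grow linearly with $p$. For smooth units and a larger width, still polynomial in $1/\epsilon$, the bound holds for \eqref{eq:sgd} itself.
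\end{enumerate}

\subsection{Related work}

Freeman and Bruna~\cite{FB} proved that the barriers of a regularized two-layer ReLU network vanish as the width grows, with a bound of roughly $m^{-1/d}$. Baturin~\cite{Bat} has recently derived barrier decay for shallow ReLU networks from approximation rates. Spurious valleys disappear once the width exceeds the sample size~\cite{HV,VBB,WLP}. Kuditipudi et al.~\cite{Kud} connect two networks by emptying half of the neurons of each and interpolating, a device that we reuse. Shevchenko and Mondelli~\cite{SM} showed in this way that solutions found by SGD are connected up to an error of roughly $m^{-1/2}$. We know of no earlier matching lower bounds, nor of an earlier separation of the two scales.

Global convergence of wide two-layer networks was first proved in qualitative form~\cite{CB,MMN}. Quantitative results for mean-field Langevin dynamics~\cite{NWS,Chi,CNZ} treat bounded neurons. They rest on log-Sobolev constants whose general bounds are exponential in the inverse temperature, which gives training times exponential in $1/\epsilon$. Homogeneous parametrizations fall outside that framework~\cite{WMC}. Polynomial rates for homogeneous models are known for modified algorithms: Wei et al.~\cite{Wei} resample neurons at infinite width, and Chizat~\cite{Chi2} starts from a dense set of directions and slows their motion. We analyze unmodified noisy gradient descent at a width that does not depend on $d$. Other recent work on small-noise dynamics treats singular wells~\cite{WZ} and the benefit of learning rate decay for block-separable objectives~\cite{Ozg}.

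Several ingredients of our proofs are classical. Exchanging one neuron for another is a conditional gradient step~\cite{Bar,Bach}. Our thinning lemma combines Maurey's sampling argument with iterated rounding, in the spirit of~\cite{Ban}. The exponent $3/(d-1)$ is familiar from approximation theory~\cite{Mat96,Bach,SX}. The path estimate for a single neuron follows~\cite{HKS}, and the discretization follows~\cite{VW}.

\subsection{Organization}

Section~\ref{sec:prelim} sets up the model, Section~\ref{sec:main} states the results, and Section~\ref{sec:why} interprets them. Section~\ref{sec:barrier} proves the bounds on the barrier and Section~\ref{sec:conv} proves convergence. Section~\ref{sec:disc} lists open questions. The discrete-time proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the $\ell_1$ norm, and $\|\cdot\|$ for the norm of a real Hilbert space $\cH$ of predictors. The letters $c,C$ denote positive universal constants, and $c_d,C_d$ denote constants that depend only on $d$. A network of width $m$ is a point $\theta=(\theta_1,\dots,\theta_m)\in(\R^p)^m$. For a weight decay parameter $0<\kappa\le1$, the objective is
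\begin{equation}\label{eq:f}
f(\theta)=R(U(\theta))+\frac\kappa2|\theta|^2,\qquad U(\theta)=\sum_{i=1}^m\phi(\theta_i).
\end{equation}
The following assumption is in force throughout.

\begin{assumption}\label{ass}
The risk $R:\cH\to[0,\infty)$ is convex, has a $1$-Lipschitz gradient, and satisfies $R(0)\le1$. The unit $\phi:\R^p\to\cH$ satisfies, for all $a\ge0$ and $\vartheta,\vartheta'\in\R^p$,
\[
\phi(a\vartheta)=a^2\phi(\vartheta),\qquad
\|\phi(\vartheta)-\phi(\vartheta')\|\le\max(|\vartheta|,|\vartheta'|)\,|\vartheta-\vartheta'|.
\]
\end{assumption}

In a \emph{ReLU network}, the data $(z,y)\in\R^d\times\R$ have any law with $\E zz^\top\preceq I$, the space $\cH$ is $L^2$ of that law, and $\phi(a,w)=a(w\cdot z)_+$. Thus $p=d+1$. Biases correspond to a constant input coordinate. Admissible risks include the logistic risk and the least-squares risk $\frac12\|u-y\|^2$ with $\E y^2\le2$. More generally, any Lipschitz map from a sphere to $\cH$, such as a deep subnetwork with normalized weights, becomes a unit after homogeneous extension and scaling.

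The function $f$ is locally Lipschitz. On the null set where it is not differentiable we put $\nabla f=0$, except that for ReLU networks we always use backpropagation, with derivative $0$ at the kink. Let $f^\star=\min f$, and let $F^\star$ be the infimum of \eqref{eq:f} over networks of all widths. Then $0\le F^\star\le f^\star\le1$.

\begin{defn}
Let $\mathcal C(\theta,\theta')$ be the infimum, over continuous paths from $\theta$ to $\theta'$, of the maximum of $f$ on the path. Set
\[
H_f=\sup_{\theta,\theta'}\big[\mathcal C(\theta,\theta')-\max\{f(\theta),f(\theta')\}\big],\qquad
H_f(\epsilon)=\sup_\theta\ \inf_{f(\theta')\le f^\star+\epsilon}\big[\mathcal C(\theta,\theta')-f(\theta)\big].
\]
\end{defn}

For a generic confining Morse function, $H_f$ is the Morse saddle barrier of~\cite{SSJ}. The definition above needs no smoothness.

Write $\theta_i=\sqrt{t_i}\,\omega_i$ with $|\omega_i|^2=2$. We call $t_i$ the \emph{mass} of the neuron and $\omega_i$ its \emph{direction}. A neuron of mass zero may be given any direction. The total mass is $M=|\theta|^2/2\le f/\kappa$. Letting $\vartheta'\to\vartheta$ along a ray in Assumption~\ref{ass} shows that $\|\phi(\omega)\|\le1$ for every direction $\omega$. Define
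\[
v_\theta(\omega)=\langle\nabla R(U(\theta)),\phi(\omega)\rangle+\kappa,\qquad
\gamma(\theta)=\max\{0,-\min_\omega v_\theta(\omega)\},\qquad
S(\theta)=\sum_it_iv_\theta(\omega_i).
\]
With the directions fixed, $f$ is a convex function of the masses, and its partial derivatives are the \emph{slopes} $v_\theta(\omega_i)$. In particular $\langle\theta,\nabla f\rangle=2S$ almost everywhere. If $U$ moves by a distance $e$, every slope changes by at most $e$.

\begin{lem}\label{lem:gap}
For every $\theta$ we have $f-F^\star\le S+\gamma/\kappa$ and $f-1\le S$.
\end{lem}

\begin{proof}
Let $\theta'$ be a network of any width with $f(\theta')\le1$. By the convexity of $R$,
\[
f(\theta')\ge f(\theta)-S(\theta)+\sum_jt'_jv_\theta(\omega'_j).
\]
The last sum is at least $-\gamma/\kappa$, which gives the first claim. The choice $\theta'=0$ gives the second.
\end{proof}

Since $R$ is nonnegative with a $1$-Lipschitz gradient, $\|\nabla R\|^2\le2R$. Hence
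\begin{equation}\label{eq:grad}
|\nabla f|\le(\|\nabla R(U)\|+\kappa)|\theta|\le(3f+1)/\sqrt\kappa .
\end{equation}
The drift in \eqref{eq:sde} is therefore locally bounded, and $\langle\theta,\nabla f\rangle\ge-2$ by Lemma~\ref{lem:gap}. It follows that \eqref{eq:sde} has a global solution, unique in law, whose moments remain finite if they are finite initially.

\section{Main Results}\label{sec:main}

\subsection{The order of the barrier}

Apart from the width, the architecture enters through the Kolmogorov widths of a single unit,
\[
\delta_r=\inf_{\dim V\le r}\ \sup_\omega\ \dist(\phi(\omega),V)\le1,
\]
where $V$ ranges over linear subspaces of $\cH$.

\begin{mainthm}\label{thm:upper}
Let $m\ge8$ and $\delta=\delta_{\lfloor m/8\rfloor-1}$. Then
\[
H_f\le\frac{4\delta^2}{\kappa^2m},\qquad\text{and}\qquad
H_f(\epsilon)\le\frac{16\delta^2}{\kappa^2m^2}\quad\text{for all }\epsilon>\frac{17\delta}{\kappa^2m}.
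\]
For every ReLU network with $d\ge2$ we have $\delta^2\le\min\{1,C_d\,m^{-3/(d-1)}\}$.
\end{mainthm}

The two bounds combine into a statement about mode connectivity. If $v\ge f^\star+22/(\kappa^2m)$, then any two points of $\{f\le v\}$ satisfy $\mathcal C(\theta,\theta')\le v+16/(\kappa m)^2$. For an empirical risk, $\delta_r$ vanishes once $r$ reaches the sample size, and so does the barrier.

\begin{mainthm}\label{thm:lower}
Let $m\ge\kappa^{-4}$.
\begin{enumerate}
\item[(a)] If $\kappa\le1/320$, there are two least-squares problems for ReLU networks with $d=2m+1$ that satisfy, respectively,
\[
H_f\ge\frac{2^{-20}}{\kappa^2m},\qquad H_f(1/4)\ge\frac{2^{-20}}{\kappa^2m^2}.
\]
\item[(b)] If $d\ge2$ and $\kappa\le c_d$, there are two convex quadratic risks for the ReLU network with inputs uniform on $\sqrt d\,\mathbb S^{d-1}$ that satisfy, respectively,
\[
H_f\ge c_d\,\kappa^{-2}m^{-1-3/(d-1)},\qquad H_f(c_d)\ge c_d\,\kappa^{-2}m^{-2-3/(d-1)}.
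\]
\end{enumerate}
\end{mainthm}

All four examples satisfy Assumption~\ref{ass}. Theorem~\ref{thm:upper} is thus sharp over this class, in both $m$ and $\kappa$. The risks in (b) are quadratic functionals of the predictor other than the mean squared error.

\subsection{Linear convergence at a polynomial rate}

Let $n=mp$ and define
\begin{equation}\label{eq:const}
N=\frac{208}{\kappa ms},\qquad
\epsilon_0=\frac{64}{\kappa^2m}+5sn\log N,\qquad
\Lambda=N^{-8p}\exp\Big(-\frac{64}{\kappa^2m^2s}\Big).
\end{equation}
The free energy of a probability density $\rho$ on $\R^n$ is
\[
\cF(\rho)=\int f\rho+\frac s2\Ent(\rho),\qquad
\Ent(\rho)=\int\rho\log\rho+\frac n2\log\frac{2\pi}{\kappa n}.
\]

\begin{mainthm}\label{thm:sde}
Suppose that $m\ge4/\kappa$ and $sn\le1$. Let $X_s(0)$ have a density $\rho_0$ with finite entropy and finite moments of all orders. Then, for all $t\ge0$,
\[
\E f(X_s(t))-F^\star\le5\epsilon_0+2\cF(\rho_0)\,\e^{-\Lambda t}.
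\]
\end{mainthm}

The benchmark here is the best network of any width, and the initial law may be concentrated at a bad local minimum. For a target accuracy $0<\epsilon\le1/2$, put $Q=2p/(\kappa\epsilon)$ and choose
\begin{equation}\label{eq:choice}
m\ge\frac{C_0}{\kappa^2\epsilon},\qquad s=\frac{c_0\,\epsilon}{mp\log Q},\qquad
\rho_0=\mathcal N(\bar\theta,sI)\ \text{ with any }|\bar\theta|\le Q.
\end{equation}
We fix the universal constants $c_0$ and $C_0$ so that $\epsilon_0\le\epsilon/200$. This is possible because $\log N\le C\log Q+\log(1/c_0)$. Then $1/(\kappa^2m^2s)\le Cp\log Q$, so that $\Lambda\ge Q^{-Cp}$. Moreover $f\le C(1+|\theta|^4)$ gives $\cF(\rho_0)\le CQ^4$. This proves the following corollary.

\begin{coro}\label{cor}
Under \eqref{eq:choice}, we have $\E f(X_s(t))\le F^\star+\epsilon$ for all $t\ge Q^{Cp}$.
\end{coro}

\subsection{Discretization}

Consider gradient descent with step size $\eta$ and Gaussian gradient noise of variance $s/\eta$,
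\begin{equation}\label{eq:ngd}
\theta^{k+1}=\theta^k-\eta\nabla f(\theta^k)-\sqrt{\eta s}\,\xi_k .
\end{equation}
Its effective learning rate in the sense of~\cite{SSJ} is $s$. The case $\eta=s$ is \eqref{eq:sgd}.

\begin{mainthm}\label{thm:disc}
There are universal constants $C_1,C_2$ with the following property. Assume \eqref{eq:choice}, let $\theta^0\sim\rho_0$, and suppose that either
\begin{enumerate}
\item[(a)] the network is a ReLU network and $\eta\le(mQ^p)^{-C_2}$; or
\item[(b)] the derivative $D\phi$ is $L$-Lipschitz, with $L\ge1$, and $\eta\le(LQ^p)^{-C_2}$.
\end{enumerate}
Then, for $k=\lceil Q^{C_1p}/\eta\rceil$, we have $f(\theta^k)\le F^\star+\epsilon$ with probability at least $0.9$.
\end{mainthm}

In (a), the smallest admissible width and the largest admissible step give $mk\le Q^{Cp}$ neuron updates in total. In (b), the restriction on $\eta$ does not involve $m$. It therefore allows $\eta=s$ as soon as $m\ge(LQ^p)^{C_2}$. The next result shows that the worst-case cost for ReLU networks in a fixed dimension is $\epsilon^{-\Theta(d)}$.

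\begin{prop}\label{prop:query}
Fix $d\ge2$ and $\kappa\le1/4$, and let $\epsilon$ be sufficiently small. Take any initial law and any $m,k,\eta,s$ with $m(k+1)\le c_d\,\epsilon^{-(d-1)/3}$. There is a least-squares problem for a ReLU network on which \eqref{eq:ngd} gives $f(\theta^k)>f^\star+\epsilon$ with probability at least $1/2$.
\end{prop}

\section{Why Width?}\label{sec:why}

At a local minimum, every active neuron has slope zero: its contribution to the fit exactly pays for its weight decay. Removing a neuron of mass about $1/m$ is then a second-order perturbation, which costs only about $1/m^2$. A neuron at the origin can turn in any direction for free. If the network is far from optimal, Lemma~\ref{lem:gap} supplies a direction in which regrowth recovers more than the removal cost. Since the usable learning rate is of order $\epsilon/m$, the ratio of barrier to learning rate is of order $1/(\epsilon m)$, and widening the network makes it small. What remains is the time for one neuron to find a good direction, and this is a search in dimension $p$ rather than $mp$.

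The conclusion can be phrased in terms of the Schr\"odinger operator of~\cite{SSJ}. Let $\mu_s\propto\e^{-2f/s}$ be the Gibbs distribution. The Witten-Laplacian $\Delta_f^s=-s^2\Delta+|\nabla f|^2-s\Delta f$ has the quadratic form $s^2\int|\nabla h|^2\dd\mu_s$ at the function $h\sqrt{\mu_s}$, and this form makes sense for locally Lipschitz $f$. Proposition~\ref{prop:witten} below states that, in the sense of forms,
\begin{equation}\label{eq:op}
\Delta_f^s\ \ge\ 4\Lambda\,(f-F^\star-\epsilon_0).
\end{equation}
The operator may have eigenvalues far smaller than $\Lambda$. By \eqref{eq:op}, the corresponding eigenfunctions concentrate where the objective is already nearly optimal, so they do not delay optimization.

It matters that the unit and the penalty have the same degree. Suppose instead that $U(0)=0$ and $\langle\nabla R(0),U(\theta)\rangle\ge-|\theta|^3$ for $|\theta|\le1$. This holds for bias-free ReLU networks with three or more layers. It also holds for two-layer $\tanh$ regression when $|z|\le1$ and $\E yz=0$. By convexity, $f(\theta)\ge f(0)+\kappa|\theta|^2/4$ for $|\theta|\le\kappa/4$. The familiar local minimum at the origin then gives $H_f(\epsilon)\ge\kappa^3/64$ at every width, unless the zero network is itself $\epsilon$-optimal.

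\section{Proof of the Bounds on the Barrier}\label{sec:barrier}

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $r=\lfloor m/8\rfloor-1$. After increasing $\delta$ by an arbitrarily small amount, we may fix a subspace $V$ of dimension at most $r$ with $\dist(\phi(\omega),V)\le\delta$ for all directions $\omega$. Let $P_V$ be the orthogonal projection onto $V$, and write $\psi_i=\phi(\omega_i)-P_V\phi(\omega_i)$, so that $\|\psi_i\|\le\delta$.

Call a network \emph{relaxed} if its masses minimize $f$ for its given directions. By convexity in the masses, any network can be relaxed along a path on which $f$ does not increase. A relaxed network has $f\le1$, $M\le1/\kappa$, and $t_iv_\theta(\omega_i)=0$ for all $i$.

\begin{lem}[Emptying half of the neurons]\label{lem:thin}
From a relaxed network $\theta$, one can reach a network with at most $\lfloor m/2\rfloor$ nonzero neurons along a path on which $f\le f(\theta)+4\delta^2/(\kappa^2m)$.
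\end{lem}

\begin{proof}
Assume $M>0$ and put $b=4M/m$. Call a mass free if it lies in $(0,b)$. While the number $q$ of free masses is at least $2(r+1)$, perform the following random step.

The vectors $x\in\R^q$ with $\sum x_i=0$ and $\sum x_iP_V\phi(\omega_i)=0$ form a subspace of dimension at least $q/2$. The quadratic form $\|\sum x_i\psi_i\|^2$ has trace at most $q\delta^2$. Hence the subspace contains a vector $x\ne0$ with $\|\sum x_i\phi(\omega_i)\|^2\le2\delta^2|x|^2$. Move the free masses parallel to $x$, to one of the two points where this line leaves $[0,b]^q$. Choose the two probabilities so that the step has mean zero.

Each step reduces the number of free masses and preserves $M$. The final vector $t'$ therefore has at most $m/4+2r+1\le\lfloor m/2\rfloor$ nonzero entries. Its output $U'$ has mean $U$. Martingale increments are orthogonal, and the masses that move stay in $[0,b]$, so
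\[
\E\|U'-U\|^2\le2\delta^2\E|t'-t|^2\le2\delta^2bM .
\]
The expected increase of $f$ is thus at most $\delta^2bM\le4\delta^2/(\kappa^2m)$. Choose an outcome that does no worse than this, and follow the segment from $t$ to $t'$, on which $f$ is convex.
\end{proof}

\begin{lem}[Emptying one neuron]\label{lem:one}
Let $e=2\sqrt8\,\delta/(\kappa m)$. From a relaxed network, one can reach a network with a zero neuron along a path on which $U$ moves by at most $e$ and $f$ increases by at most $e^2/2$.
\end{lem}

\begin{proof}
Let $b=2/(\kappa m)$. The number $q$ of neurons of mass at most $b$ is at least $m/2$, and we use only these. Let $\Pi$ be the orthogonal projection of $\R^q$ onto $\{x:\sum t_jx_jP_V\phi(\omega_j)=0\}$, and let $Kx=\sum t_jx_j\psi_j$. With $\mathbf e_i$ denoting the coordinate vectors,
\[
\sum_i(1-\Pi_{ii})\le r\le q/4,\qquad \sum_i\|K\Pi\mathbf e_i\|^2\le qb^2\delta^2 .
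\]
At least half of the indices therefore have $\Pi_{ii}\ge1/2$, and one of these has $\|K\Pi\mathbf e_i\|^2\le2b^2\delta^2$. For this index put $x=-\Pi\mathbf e_i/\Pi_{ii}$. Then
\[
x_i=-1,\qquad \sum_{j\ne i}x_j^2=\frac{1-\Pi_{ii}}{\Pi_{ii}}\le1,\qquad \|Kx\|\le e .
\]
Move the masses linearly from $t_j$ to $t_j(1+x_j)\ge0$. The output changes by $Kx$. The first-order change of $f$ is zero because the network is relaxed.
\end{proof}

\paragraph{The bound on $H_f$.}
Given two networks, relax each and apply Lemma~\ref{lem:thin}. A neuron can be moved into an empty slot at constant $f$, by giving the slot the same direction and transferring the mass. We may thus place the two networks in disjoint sets of slots. Now interpolate the masses linearly. By convexity, $f$ stays below the larger of its two end values.

\paragraph{The bound on $H_f(\epsilon)$.}
Relax the network, and suppose that $f>F^\star+\epsilon$. Since $S=0$, Lemma~\ref{lem:gap} gives $\gamma>\kappa\epsilon\ge3e$. Empty one neuron by Lemma~\ref{lem:one}. Some direction still has slope at most $-(\gamma-e)$. Grow the empty neuron in that direction to mass $\gamma-e$. During the growth $f$ never exceeds its value at the start of the growth, and at the end it has dropped by at least $(\gamma-e)^2/2$. The net decrease in this round is at least
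\[
\tfrac12\big[(\gamma-e)^2-e^2\big]\ge\gamma^2/6\ge\kappa^2\epsilon^2/6 .
\]
After finitely many rounds we have $f\le F^\star+\epsilon\le f^\star+\epsilon$. The path never rises more than $e^2/2=16\delta^2/(\kappa m)^2$ above its starting value.

\paragraph{The widths of a ReLU unit.}
Assume $\E|z|^2>0$, since otherwise $\delta=0$. Let $P'$ be the average of the uniform law on the sphere and the law of $z$ reweighted by $|z|^2/\E|z|^2$. For unit vectors $w,w'$, let $\varrho(w,w')$ be the $P'$-probability that $\mathbf 1\{w\cdot z>0\}\ne\mathbf 1\{w'\cdot z>0\}$. The uniform component gives $|w-w'|\le2\pi\varrho(w,w')$.

We use Haussler's packing lemma~\cite{Hau}, in the form of \cite[Lemma~5.14]{Mat99}. If a set system induces $O(\ell^{D})$ subsets on any $\ell$ points, then every subfamily that is $\alpha$-separated with respect to a probability measure has $O(\alpha^{-D})$ members. Half-spaces through the origin satisfy this with $D=d-1$. Hence $\varrho$ has an $\alpha$-net of at most $C_d\alpha^{-(d-1)}$ points. If $w'$ is a net point with $\varrho(w,w')\le\alpha$, then
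\[
\big\|(w\cdot z)_+-\mathbf 1\{w'\cdot z>0\}\,w\cdot z\big\|^2\le|w-w'|^2\cdot2d\,\varrho(w,w')\le C_d\alpha^3,
\]
because $|w\cdot z|\le|w-w'||z|$ wherever the two indicators differ. The functions $\mathbf 1\{w'\cdot z>0\}z_j$ span a space of dimension at most $C_d\alpha^{-(d-1)}$. Therefore $\delta_r^2\le C_d(r+1)^{-3/(d-1)}$. \qed

\subsection{Rows against columns}

All four examples in Theorem~\ref{thm:lower} rest on one observation. An $m\times m$ grid can be covered evenly by its $m$ rows or by its $m$ columns, but not by a balanced mixture of $m$ rows and columns.

Let $A$ and $B$ be disjoint index sets of size $m$, and fix $b=1/(32\kappa m)$ for the rest of this section. For $\nu\in\R^{A\cup B}$, let $\bar\nu_A$ and $\bar\nu_B$ be its averages over $A$ and $B$. Write $\avg$ for the average over $(j,l)\in A\times B$, and set
\begin{equation}\label{eq:gamma}
\Gamma(\nu)=m\avg(\nu_j+\nu_l-b)^2
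=\sum_{j\in A}(\nu_j-\bar\nu_A)^2+\sum_{l\in B}(\nu_l-\bar\nu_B)^2+m(\bar\nu_A+\bar\nu_B-b)^2 .
\end{equation}

\begin{lem}\label{lem:grid}
Suppose that $\nu$ has at most $m$ nonzero entries.
\begin{enumerate}
\item[(i)] We have $b\le3\avg|\nu_j+\nu_l-b|+|\bar\nu_A-\bar\nu_B|$.
\item[(ii)] If $\Gamma(\nu)\le b^2/64$, then $m$ entries of $\nu$ are at least $b/4$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) By symmetry, assume that at least half of the entries indexed by $A$ vanish. Then $0$ is a median of these entries, so $|\bar\nu_A|\le\avg|\nu_j|\le\avg|\nu_j+\nu_l-b|$. Now use $b\le|\bar\nu_A+\bar\nu_B-b|+2|\bar\nu_A|+|\bar\nu_A-\bar\nu_B|$.

(ii) By \eqref{eq:gamma}, one of the two averages is at least $7b/16$, and all entries on that side are within $b/8$ of it.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}(a)}

\paragraph{The data.}
Inputs lie in $\R\times\R^{A\cup B}$, with coordinate vectors $\mathbf e_0$ and $\mathbf e_j$. We write a neuron as $(a,w_0,w)$. It suffices to specify a finite measure on the inputs: dividing it by its total mass $Z$, and multiplying inputs and labels by $\sqrt Z$, changes neither $f$ nor the second moments. Put $\alpha=8\kappa$. The measure is the sum of
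\begin{itemize}
\item the Gaussian law $\mathcal N(0,\alpha^2I)$ on $\R^{A\cup B}$;
\item unit masses at $\alpha\mathbf e_0$ and at $\pm\alpha\mathbf e_j$ for $j\in A\cup B$;
\item unit masses at the grid points $(\mathbf e_j+\mathbf e_l)/(2\sqrt m)$ for $(j,l)\in A\times B$;
\item a unit mass at the special point $-\mathbf e_0/2$, with label $y_\circ\in\{0,1\}$.
\end{itemize}
Its second moment matrix is at most $(3\alpha^2+1/2)I\preceq I$. In the rest of this proof, norms and inner products of predictors omit the special point.

Let $P(w)=|w|_1+|w_-|_1-|w|$, where $w_-$ is the negative part of $w$, and define
\[
\Psi(w_0,w)=\frac{(w_0)_++|w|}{\sqrt2}-\frac{P(w)}{4\sqrt m}.
\]
Since $0\le P(w)\le2\sqrt{2m}\,|w|$, we have $0\le\Psi\le|(w_0,w)|$. Define a function $q$ on the inputs by letting $\alpha q$ equal $\sqrt{2\pi}\,(2^{-1/2}+1/(4\sqrt m))$ on the Gaussian part, $2^{-1/2}$ at $\alpha\mathbf e_0$, $-1/(4\sqrt m)$ at $\alpha\mathbf e_j$, $-1/(2\sqrt m)$ at $-\alpha\mathbf e_j$, and $0$ on the grid. Then
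\[
\langle q,\phi(a,w_0,w)\rangle=a\Psi(w_0,w),\qquad \|q\|\le3/\alpha .
\]

Let $\theta^A$ consist of the neurons $\sqrt b\,(2^{1/4},2^{-1/4},2^{-1/4}\mathbf e_j)$ for $j\in A$, and define $\theta^B$ likewise. Away from the special point, the labels are $y=U(\theta^A)+\kappa q$. The function $U(\theta^A)$ has norm at most $1/4$ on each of four pieces: the Gaussian part, the point $\alpha\mathbf e_0$, the points $\pm\alpha\mathbf e_j$, and the grid. Hence $\|y\|\le7/8$ and $R(0)\le1$. Let $u_\circ$ be the output at the special point. Expanding the square gives
\[
f=\text{const}+\cE+\tfrac12(u_\circ-y_\circ)^2,\qquad
\cE=\tfrac12\|U-U(\theta^A)\|^2+\kappa\sum_i\pi_i,
\]
where $\pi_i=t_i-a_i\Psi(w_{i0},w_i)\ge0$. We have $\cE(\theta^A)=0$. The outputs of $\theta^A$ and $\theta^B$ agree on the grid and at $\alpha\mathbf e_0$. Their squared distance is at most $\alpha^2mb^2$ on the Gaussian part, and it equals $2\alpha^2mb^2$ on the points $\pm\alpha\mathbf e_j$. Therefore
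\begin{equation}\label{eq:EB}
\cE(\theta^B)\le\tfrac32\alpha^2mb^2\le2^{-10}mb^2 .
\end{equation}

\paragraph{Rounding the neurons.}
Let $w$ be a unit vector, and let $w_j$ be a coordinate of largest modulus. Then $|w|_1\ge1/|w_j|\ge2-|w_j|$. We claim that $|w-\mathbf e_j|_1\le3P(w)$. If $w_j>0$, the left side equals $(|w|_1-1)+2(1-w_j)\le3(|w|_1-1)$. If $w_j<0$, then $P(w)\ge1$, and the left side equals $|w|_1+1\le P(w)+2$.

For any network, set $\nu^{(i)}=a_i|w_i|\mathbf e_j$ if $a_i>0$, with $j$ chosen as above, and set $\nu^{(i)}=0$ otherwise. The vector $\nu=\sum_i\nu^{(i)}$ has at most $m$ nonzero entries. If $a_i>0$, then $\pi_i\ge a_iP(w_i)/(4\sqrt m)$. If $a_i\le0$, then $\pi_i\ge|a_i||w_i|$. In both cases the error $|a_i|w_i-\nu^{(i)}$ has $\ell_1$ norm at most $12\sqrt m\,\pi_i$. Let $x\in\R^{A\cup B}$ be the sum of the entrywise absolute values of these errors. As $m\ge\kappa^{-4}$,
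\begin{equation}\label{eq:round1}
|x|_1\le12\sqrt m\,\cE/\kappa\le\cE/b .
\end{equation}
The rescaled grid outputs $u_{jl}=\sum_ia_i(w_{ij}+w_{il})_+$ satisfy
\begin{equation}\label{eq:round2}
|u_{jl}-\nu_j-\nu_l|\le x_j+x_l,\qquad m\avg(u_{jl}-b)^2\le8\cE .
\end{equation}

\paragraph{The full barrier.}
Take $y_\circ=0$. The continuous function $\sum_i|a_i|\langle w_i,\mathbf 1_A-\mathbf 1_B\rangle$ has opposite signs at $\theta^A$ and $\theta^B$, so it vanishes somewhere on every path between them. At such a point $|\bar\nu_A-\bar\nu_B|\le|x|_1/m$. Lemma~\ref{lem:grid}(i), \eqref{eq:round1} and \eqref{eq:round2} give
\[
b\le3\sqrt{8\cE/m}+4\cE/(mb),
\]
which forces $\cE>2^{-9}mb^2$. Since $u_\circ=0$ at both ends of the path, \eqref{eq:EB} yields $H_f\ge2^{-10}mb^2=2^{-20}/(\kappa^2m)$.

\paragraph{The barrier far from the optimum.}
Take $y_\circ=1$, and consider a network with $\cE\le2^{-10}b^2$. By \eqref{eq:round1} and \eqref{eq:round2}, $\sqrt{\Gamma(\nu)}\le\sqrt{8\cE}+|x|_1\le b/8$. Lemma~\ref{lem:grid}(ii) shows that all $m$ neurons have $a_i|w_i|\ge b/4$. None of them can have $w_{i0}=0$, since that would give $\pi_i\ge a_i|w_i|/4$ and hence $\cE\ge\kappa b/16\ge b^2/16$.

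Now follow a path from $\theta^A$ on which $f\le f(\theta^A)+2^{-10}b^2$. Up to and including the first time that some $w_{i0}$ vanishes, we have $u_\circ=0$ and $\cE=f-f(\theta^A)$. By the previous paragraph there is no such time. Thus $f\ge f(\theta^A)$ on the whole path.

On the other hand, replacing one neuron of $\theta^A$ by $(\sqrt2,-\sqrt2,0)$ gives $u_\circ=1$ and $\cE\le b^2+2\kappa$. This lowers $f$ by more than $1/4$. Hence $H_f(1/4)\ge2^{-10}b^2=2^{-20}/(\kappa m)^2$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}(b)}

Let $z$ be uniform on $\sqrt d\,\mathbb S^{d-1}$. There is a constant function $q_0$, with $\|q_0\|\le\sqrt{2\pi}$, such that $\langle q_0,\phi(a,w)\rangle=a|w|$. Fix a smooth profile $\chi:[0,\infty)\to[0,1]$ that equals $1$ near $0$ and vanishes on $[1,\infty)$. For $\alpha\le1/2$, the \emph{bump} of radius $\alpha$ with center $\hat w\in\mathbb S^{d-1}$ is the even function $\chi(\dist(\cdot,\{\pm\hat w\})/\alpha)$ on the sphere.

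\begin{lem}\label{lem:bump}
Let $\chi_j$ be bumps of radius $\alpha$ with disjoint supports. There are $q_j\in\cH$ such that, for all coefficient vectors $x$,
\[
\langle q_j,\phi(a,w)\rangle=a|w|\chi_j(w/|w|),\qquad
\Big\|\sum_jx_jq_j\Big\|\le C_d\,\alpha^{-3/2}|x| .
\]
\end{lem}

\begin{proof}
For even $q$, the map $q\mapsto\E[q(z)(w\cdot z)_+]$ is a multiple of the cosine transform. On spherical harmonics of even degree $\ell$, this transform acts by a nonzero multiplier whose modulus is of order $(1+\ell)^{-(d+2)/2}$; see~\cite{Str} or \cite[Appendix~D]{Bach}. Its inverse is therefore bounded from the even part of the Sobolev space $H^{(d+2)/2}$ to $L^2$. Since the supports are disjoint, $\|\sum x_j\chi_j\|_{H^r}\le C_{d,r}\,\alpha^{(d-1)/2-r}|x|$ for even integers $r\ge0$. Interpolation gives the same bound at $r=(d+2)/2$.
\end{proof}

Fix a bump $\chi_\circ$ of radius $1/2$. Away from its support, place $2m$ disjoint bumps $\chi_j$, $j\in A\cup B$, of radius $\alpha=c_dm^{-1/(d-1)}$ and with centers $\hat w_j$. Put $\nu_j(u)=\langle q_j,u\rangle$, and define $\nu_0$ and $\nu_\circ$ in the same way. Let $\nu=(\nu_j)_{j\in A\cup B}$. For the output of a network, each neuron contributes to at most one entry of $(\nu,\nu_\circ)$. For $y_\circ\in\{0,1\}$ define
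\[
R(u)=\tfrac12\big(1+\kappa(mb-\nu_0)\big)^2+\beta\alpha^3\,\Gamma(\nu)+\beta y_\circ(1-\nu_\circ)^2 .
\]
By Lemma~\ref{lem:bump}, $\alpha^3|\nu(u)|^2\le C_d\|u\|^2$. Hence $R$ satisfies Assumption~\ref{ass} if $\beta$ is a small constant depending on $d$ and $\kappa\le\beta$. Expanding the first term gives
\[
f=\text{const}+\frac{\kappa^2}2(mb-\nu_0)^2+\kappa\sum_i(t_i-a_i|w_i|)+\beta\alpha^3\Gamma(\nu)+\beta y_\circ(1-\nu_\circ)^2 .
\]
The four variable terms are nonnegative. The first three vanish at $\theta^A=(\sqrt b,\sqrt b\,\hat w_j)_{j\in A}$ and at the corresponding network $\theta^B$.

Take $y_\circ=0$. Every path from $\theta^A$ to $\theta^B$ contains a point with $\bar\nu_A=\bar\nu_B$. There Lemma~\ref{lem:grid}(i) gives $\Gamma\ge mb^2/9$, so $H_f\ge\beta\alpha^3mb^2/9$.

Take $y_\circ=1$. While $\Gamma\le b^2/64$, Lemma~\ref{lem:grid}(ii) puts all $m$ neurons in the small bumps. Then $\nu_\circ=0$ and $f\ge f(\theta^A)+\beta\alpha^3\Gamma$. Any path from $\theta^A$ to a lower value must therefore climb by at least $\beta\alpha^3b^2/64$. Finally, replace one neuron of $\theta^A$ by $(1,\hat w_\circ)$, where $\hat w_\circ$ is the center of $\chi_\circ$. This lowers $f$ by at least $\beta-\kappa^2/2-\beta\alpha^3b^2\ge\beta/2$. Hence $H_f(\beta/4)\ge\beta\alpha^3b^2/64$. Substituting the values of $\alpha$ and $b$ completes the proof. \qed

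\section{Proof of the Convergence Rate}\label{sec:conv}

In this section $m\ge4/\kappa$ and $sn\le1$. With the notation \eqref{eq:const}, put
\[
t_0=\frac4{\kappa m}\le1,\qquad D=2sp\log N,\qquad \gamma_0=4t_0+\frac{2D}{t_0},\qquad
\cB=\{\theta:f(\theta)\le2,\ \gamma(\theta)>\gamma_0\}.
\]
Note that $N=52t_0/s\ge208$ and $\e^{2D/s}=N^{4p}$.

\subsection{An estimate for one neuron}

\begin{lem}\label{lem:neuron}
For every index $i$ and every compactly supported Lipschitz function $h$,
\[
\int_{\cB\cap\{t_i\le t_0\}}h^2\dd\mu_s\le N^{-2p}\int h^2\dd\mu_s+2t_0N^{6p}\e^{4t_0^2/s}\int|\nabla_{\theta_i}h|^2\dd\mu_s .
\]
\end{lem}

\begin{proof}
By Fubini's theorem we may fix all neurons except the $i$th. We may also assume that the resulting fiber meets $\cB\cap\{t_i\le t_0\}$. Let $g(\vartheta)$ be the objective as a function of the $i$th neuron, normalized so that $g(0)=0$. Let $v$ be the slope function at $\vartheta=0$. Then $g(\sqrt t\,\omega)$ is convex in $t$, and
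\begin{equation}\label{eq:ray}
tv(\omega)\le g(\sqrt t\,\omega)\le tv(\omega)+t^2/2 .
\end{equation}
The assumption on the fiber has two consequences. First, some direction $\omega_*$ has $v(\omega_*)\le-\gamma_0+t_0$. Second, $\|\nabla R\|\le2+t_0+9t_0/2$ on the ball $|\vartheta|\le3\sqrt{t_0}$, so $g$ is $26\sqrt{t_0}$-Lipschitz there.

\emph{Step 1: a descending path.} Let $\vartheta=\sqrt t\,\omega$ with $t\le t_0$. We construct a path $\zeta$ from $\vartheta$ to a point $\vartheta'$ such that
\begin{equation}\label{eq:path}
\max_\zeta g\le g(\vartheta)+D+2t_0^2,\qquad g(\vartheta')\le g(\vartheta)-D .
\end{equation}
The path will have length at most $3\sqrt{t_0}$ and will stay in the ball of radius $2\sqrt{t_0}$.

Suppose first that $tv(\omega)\le-D-2t_0^2$. Move outward along the ray to mass $2t$. By \eqref{eq:ray}, we have $g\le tv(\omega)+2t_0^2\le g(\vartheta)+2t_0^2$ on the way. At the end, $g\le2tv(\omega)+2t_0^2\le g(\vartheta)-D$.

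Otherwise $g(\vartheta)\ge-D-2t_0^2$. Move inward to the origin. By convexity, $g\le\max\{g(\vartheta),0\}$ on this segment. Then move outward along $\omega_*$ to mass $t_0$. At mass $t'\le t_0$ we have $g\le t'(2t_0-\gamma_0)\le0$. At the end, $g\le-2D-2t_0^2\le g(\vartheta)-D$. This proves \eqref{eq:path}.

\emph{Step 2: integration along translates.} Parametrize $\zeta$ by arc length and let $r=\sqrt{t_0}/N$. A translation by $|x|\le r$ changes $2g/s$ by at most $1$ at each point of the path. By the Cauchy--Schwarz inequality,
\[
h(\vartheta+x)^2\le2h(\vartheta'+x)^2+6\sqrt{t_0}\int|\nabla h(\zeta(u)+x)|^2\,\dd u
\]
for almost every $x$. Multiply by $\e^{-2g(\vartheta+x)/s}$, integrate over $|x|\le r$, and use \eqref{eq:path}. This gives
\[
\int_{|\cdot-\vartheta|\le r}h^2\e^{-2g/s}\le2\e^2N^{-4p}\int_{\R^p}h^2\e^{-2g/s}
+18\e^2t_0N^{4p}\e^{4t_0^2/s}\int_{\R^p}|\nabla h|^2\e^{-2g/s}.
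\]
The ball $\{t\le t_0\}$ is covered by at most $(1+2\sqrt2N)^p\le(3N)^p$ balls of radius $r$ centered in it. Summing over these balls and using $N\ge208$ proves the lemma.
\end{proof}

\subsection{A lower bound on the Witten-Laplacian}

\begin{prop}\label{prop:witten}
For every $h\in H^1_{\rm loc}(\R^n)$ with $h$ and $|\nabla h|$ in $L^2(\mu_s)$,
\[
\int(f-F^\star)h^2\dd\mu_s\le\epsilon_0\int h^2\dd\mu_s+\frac{s^2}{4\Lambda}\int|\nabla h|^2\dd\mu_s .
\]
\end{prop}

\begin{proof}
By cutoff, mollification and Fatou's lemma, we may take $h$ smooth with compact support. We begin with the pointwise bound
\begin{equation}\label{eq:point}
\tfrac12(f-F^\star)\le S+\gamma_0/\kappa+\mathbf 1_{\cB}.
\end{equation}
It follows from Lemma~\ref{lem:gap} in each of three cases. If $\gamma\le\gamma_0$, use the first inequality of that lemma. If $f>2$, use $S\ge f-1\ge f/2$. On $\cB$, use $S+1\ge f$.

For the first term on the right of \eqref{eq:point}, recall that $2S=\langle\theta,\nabla f\rangle$ and integrate by parts:
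\[
\int Sh^2\dd\mu_s=\frac{sn}4\int h^2\dd\mu_s+\frac s2\int h\langle\theta,\nabla h\rangle\dd\mu_s .
\]
Since $|\theta|^2\le2f/\kappa$, $ms\le1$ and $F^\star\le1$,
\[
\frac s2|h||\theta||\nabla h|\le\frac{ms}4fh^2+\frac s{2\kappa m}|\nabla h|^2
\le\Big(\frac{f-F^\star}4+\frac{sn}4\Big)h^2+\frac{s^2N}{416}|\nabla h|^2 .
\]

For the last term, note that $M\le2/\kappa$ on $\cB$, so at least $m/2$ neurons there have mass at most $t_0$. Summing Lemma~\ref{lem:neuron} over $i$ and using $4t_0/m\le s^2N^2/1000$ gives
\[
\int_{\cB}h^2\dd\mu_s\le2N^{-2p}\int h^2\dd\mu_s+\frac{s^2}{1000\Lambda}\int|\nabla h|^2\dd\mu_s .
\]

Integrate \eqref{eq:point} against $h^2\dd\mu_s$, insert these estimates, and absorb the term $(f-F^\star)/4$ into the left side. After multiplication by $4$, the coefficient of $\int|\nabla h|^2\dd\mu_s$ is at most $s^2/(4\Lambda)$. Since $\gamma_0/\kappa=16/(\kappa^2m)+sn\log N$, the coefficient of $\int h^2\dd\mu_s$ is $2sn+4\gamma_0/\kappa+8N^{-2p}\le\epsilon_0$.
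\end{proof}

\subsection{Proof of Theorem~\ref{thm:sde}}

For a density $\rho=h^2\mu_s$, define the excess risk and the dissipation by
\[
r(\rho)=\int f\rho-F^\star,\qquad
\cI(\rho)=\int\Big|\nabla f+\frac s2\nabla\log\rho\Big|^2\rho=s^2\int|\nabla h|^2\dd\mu_s .
\]

\begin{lem}\label{lem:lsi}
If $r(\rho)$ and $\cI(\rho)$ are finite, then $\cF(\rho)\ge0$ and
\[
\tfrac12\big(r(\rho)-sn\big)\le\cF(\rho)-F^\star\le2\epsilon_0+\cI(\rho)/\Lambda .
\]
The two lower bounds do not require $\cI(\rho)<\infty$.
\end{lem}

\begin{proof}
The relative entropy of $\rho$ with respect to $\mathcal N(0,I/(\kappa n))$ is nonnegative. Hence $\Ent(\rho)\ge-n\int f\rho$. Together with $sn\le1$ and $F^\star\le1$, this gives both lower bounds.

For the upper bound, Jensen's inequality and the Gagliardo--Nirenberg inequality yield
\[
\int\rho\log\rho\le n\log\|\rho\|_{L^{n/(n-1)}}\le n\log\frac{\|\nabla\rho\|_{L^1}}{2\sqrt n}.
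\]
By \eqref{eq:grad}, $\frac s2\|\nabla\rho\|_{L^1}\le\sqrt{\cI}+\int|\nabla f|\rho\le5(1+r+\cI)/\sqrt\kappa$. Therefore
\[
\Ent(\rho)\le n\log\big(N(1+r+\cI)\big)\le n(\log N+r+\cI).
\]
It follows that $\cF-F^\star\le\frac32r+\frac1{10}\epsilon_0+\frac12\cI$. Finally, $r\le\epsilon_0+\cI/(4\Lambda)$ by Proposition~\ref{prop:witten}, and $\Lambda\le1$.
\end{proof}

We use the standard entropy dissipation formula in the following form. Let $\dd Y=\mathsf b_t\,\dd t+\sqrt s\,\dd W$, with $\mathsf b$ progressively measurable and $\E\int_0^T|\mathsf b_t|^2\dd t<\infty$. Suppose that $Y_0$ has finite entropy and that each moment of $Y_t$ is bounded on $[0,T]$. Then the densities $\rho_t$ of $Y_t$ have Fisher information that is integrable in time~\cite{Fol}. They solve the continuity equation with the square-integrable velocity $\E[\mathsf b_t\mid Y_t]-\frac s2\nabla\log\rho_t$. The chain rule along this curve holds for the entropy~\cite[Chapter~10]{AGS}, and it holds for $\int f\rho_t$ by mollification of $f$. Thus $t\mapsto\cF(\rho_t)$ is absolutely continuous, with
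\begin{equation}\label{eq:diss}
\frac{\dd}{\dd t}\cF(\rho_t)=-\cI(\rho_t)+\E\Big\langle\Big(\nabla f+\frac s2\nabla\log\rho_t\Big)(Y_t),\ \mathsf b_t+\nabla f(Y_t)\Big\rangle .
\end{equation}

For the lr-dependent SDE the last term vanishes. Lemma~\ref{lem:lsi} and Gr\"onwall's inequality then give $\cF(\rho_t)-F^\star\le2\epsilon_0+\cF(\rho_0)\e^{-\Lambda t}$. By the lower bound in the same lemma,
\[
r(\rho_t)\le4\epsilon_0+sn+2\cF(\rho_0)\e^{-\Lambda t}.
\]
Since $sn\le\epsilon_0$, the theorem follows. \qed

\section{Discussion}\label{sec:disc}

For sums of homogeneous units with weight decay, width lowers the relevant barrier faster than it lowers the usable learning rate. The exponential dependence on the accuracy that the Morse theory of~\cite{SSJ} predicts for a fixed objective is then replaced by a polynomial one.

Several questions remain. Theorem~\ref{thm:sde} controls the risk, and it does not give a lower bound on the spectral gap $\lambda_s$ itself. Does that gap have a polynomial lower bound when $d$ is fixed and $s\ge m^{-2}$? In a fixed dimension, we do not know whether the mean squared error attains the orders in Theorem~\ref{thm:lower}(b). Proposition~\ref{prop:query} shows that a better dependence on $d$ requires assumptions on the data, and Lemma~\ref{lem:neuron} is the place where they would enter. Finally, our noise is isotropic and Gaussian, as in~\cite{SSJ}. Mini-batch noise vanishes at a zero neuron, so treating it without any injected noise would need another argument.

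\appendix
\section{Technical Details for Section~\ref{sec:main}}

\subsection{Proof of Theorem~\ref{thm:disc}}

Let $T=Q^{C_1p}\ge Q^2$, so that $T\le k\eta\le2T$, and let $G=1000T$. We choose $C_1$ first and then take $C_2$ large in terms of $C_1$. In particular, we may assume $\eta\le\kappa/(4G^3)$. In both cases of the theorem, the identity $\langle\theta,\nabla f\rangle=2S$ holds at every point.

\paragraph{Truncation.}
Replace $R$ by $R_G(u)=\inf_{u'}\{R(u')+G\|u-u'\|\}$. This function is convex and $G$-Lipschitz, and $0\le R_G\le R$. Its gradient is $1$-Lipschitz, because its conjugate is the restriction of the $1$-strongly convex function $R^*$ to a ball. So Assumption~\ref{ass} still holds, and $F^\star$ does not increase. The two risks and their gradients agree wherever $\|\nabla R\|\le G$. Since $\|\nabla R(U)\|\le\sqrt2+|\theta|^2/2$, the two iterations agree as long as $|\theta^j|^2\le G$. We analyze the truncated iteration.

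\paragraph{Moments.}
We now have $|\nabla f|\le2G|\theta|$, and $\langle\theta,\nabla f\rangle\ge\kappa|\theta|^2-2$ by Lemma~\ref{lem:gap}. Hence
\[
|\theta-u\nabla f(\theta)|^2\le|\theta|^2+4u\qquad(0\le u\le\eta).
\]
As $sn\le1$, the sequence $|\theta^j|^2+5\eta(k-j)$ is a nonnegative supermartingale with mean at most $12T$. Thus the two iterations agree through step $k$, and end at a point where the two objectives agree, with probability at least $0.98$.

Let $Y$ be the continuous interpolation of the iterates. Its drift is $\mathsf b_t=-\nabla f(\bar Y_t)$, where $\bar Y_t=Y_{\eta\lfloor t/\eta\rfloor}$. By It\^o's formula, adding an independent $\mathcal N(0,suI)$ vector to a random vector $Z$ increases $(\E|Z|^8)^{1/4}$ by at most $s(n+6)u\le7u$. Therefore, for $t\le k\eta$,
\begin{equation}\label{eq:mom}
(\E|Y_t|^8)^{1/4}\le Q^2+7+11t\le G,\qquad (\E|Y_t-\bar Y_t|^8)^{1/8}\le4\sqrt\eta .
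\end{equation}

\paragraph{Decay of the free energy.}
Let $J=\int_0^{k\eta}\E|\nabla f(Y_t)-\nabla f(\bar Y_t)|^2\dd t$. Apply Young's inequality to the last term of \eqref{eq:diss}, and then argue as in the proof of Theorem~\ref{thm:sde}. This gives
\[
\E f(\theta^k)-F^\star\le5\epsilon_0+2\cF(\rho_0)\e^{-\Lambda T/2}+J .
\]
The first term is at most $\epsilon/40$. The second is at most $\epsilon/80$ if $C_1$ is large. It remains to show that $J\le\epsilon/80$, for then Markov's inequality bounds the probability of $f(\theta^k)>F^\star+\epsilon$ by $0.05$.

We have $\nabla f=DU^*\nabla R_G(U)+\kappa\theta$ and $\|DU(\theta)\|\le|\theta|$. Together with \eqref{eq:mom}, this gives
\begin{equation}\label{eq:err}
\E|\nabla f(Y_t)-\nabla f(\bar Y_t)|^2\le CG^2\eta+CG^2\sum_i\E\|D\phi(Y_{t,i})-D\phi(\bar Y_{t,i})\|^2 .
\end{equation}
In case (b), it follows that $J\le CTG^2L^2\eta$. This is at most $\epsilon/80$ if $C_2$ is large.

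In case (a), write $\hat z=z/|z|$. For two ReLU neurons $\vartheta=(a,w)$ and $\vartheta'$,
\[
\|D\phi(\vartheta)-D\phi(\vartheta')\|^2\le C|\vartheta-\vartheta'|^2
+Ca^2\,\E_z\big[|z|^2\mathbf 1\{|w\cdot\hat z|\le|\vartheta-\vartheta'|\}\big].
\]
Fix $i$ and $\hat z$, let $w_i(t)$ be the inner weight of $Y_{t,i}$, and put $r=\eta^{1/3}$. Apply the It\^o--Tanaka formula to $\psi(w_i(t)\cdot\hat z)$, where $\ps'$ is odd and $\psi''=\mathbf 1_{[-r,r]}$. Since $|\psi'|\le r$,
\[
\frac s2\int_0^{k\eta}\mathbb P\big(|w_i(t)\cdot\hat z|\le r\big)\,\dd t
\le r\E|Y_{k\eta}-Y_0|+r\int_0^{k\eta}\E|\mathsf b_t|\,\dd t\le CrTG^{3/2}.
\]
Also $\mathbb P(|Y_t-\bar Y_t|>r)\le16r$ by \eqref{eq:mom}. The Cauchy--Schwarz inequality now gives
\[
\int_0^{k\eta}\E\big[|Y_t|^2\mathbf 1\{|w_i(t)\cdot\hat z|\le|Y_t-\bar Y_t|\}\big]\dd t\le CTG^2\sqrt{r/s}.
\]
Sum over $i$, integrate over $z$ using $\E|z|^2\le d$, and insert the result into \eqref{eq:err}. We obtain $J\le Cmd\,TG^4s^{-1/2}\eta^{1/6}$, which is at most $\epsilon/80$ if $C_2$ is large. \qed

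\subsection{Proof of Proposition~\ref{prop:query}}

Let the inputs be uniform on $\sqrt d\,\mathbb S^{d-1}$. Put $\gamma=2\sqrt\epsilon\le\kappa$ and $\alpha=C_d\epsilon^{1/3}$. Let $\chi_1$ be a bump of radius $\alpha$ with center $\hat w$, and let $q_1$ be given by Lemma~\ref{lem:bump}. If $C_d$ is large, then $2\gamma\|q_1\|\le1/2$. The labels $y=(\kappa-\gamma)q_0+2\gamma q_1$ then satisfy $\|y\|^2\le2$, and
\[
f(\theta)-f(0)=f_0(\theta)-2\gamma\sum_ia_i|w_i|\chi_1(w_i/|w_i|),\qquad
f_0=\tfrac12\|U\|^2+\sum_i\big(\kappa t_i-(\kappa-\gamma)a_i|w_i|\big).
\]
The function $f_0$ is nonnegative and does not depend on $\hat w$. The single neuron $\sqrt\gamma\,(1,\hat w)$ shows that $f^\star\le f(0)-\gamma^2/2=f(0)-2\epsilon$.

Run \eqref{eq:ngd} on $f_0$, and choose $\hat w$ uniformly at random, independently of the run. The run produces $m(k+1)$ inner weight vectors. The probability that one of them points into the support of $\chi_1$ is at most $C_dm(k+1)\alpha^{d-1}\le1/2$. Outside this event, the run on $f$ with the same noise coincides with the run on $f_0$, and $f(\theta^k)\ge f(0)>f^\star+\epsilon$. By averaging, some fixed $\hat w$ has the required property. \qed

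\end{document}
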